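\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}

\title[Density estimation with multiple kernels]{Density estimation with multiple kernels:\\ the rates of successive projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{A}, Alquier estimates a density by successive projections on
confidence regions, one for each function of a given family. Rates were
obtained there for orthonormal families. The multiple kernel estimator and its
support vector version were left without any, and their kernels are too
correlated for the usual theory of sparse estimation. We first bound the loss
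of the algorithm for every family and every order of the projections. We then
show that, when the bandwidths are visited from the largest to the smallest,
$\mathcal O(N)$ projections give the oracle inequality of an $\ell^\tau$
penalty, with $\tau>0$ as small as we wish, against all sums of kernels with
arbitrary centres and bandwidths. No separation or eigenvalue condition is
needed. So Gaussian kernels centred at a few observations reach the minimax
rate, up to a $\log$ factor, in Besov spaces of any order. Finally we obtain
fast rates, in a limited range of regularity, for the greedy order and for the
Lasso.
\end{abstract}

\maketitle

\section{Introduction: the multiple kernel setting}

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ be the torus, with its Lebesgue
measure $\lambda$ and its distance $|x-y|$. We observe $N\geq3$ independent
variables $X_1,\dots,X_N$ with distribution $P(dx)=f(x)\lambda(dx)$, where $f$
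is bounded by a known constant $c$. We write $P_N$ for the empirical measure,
and $\|.\|$ and $\ip..$ for the norm and scalar product of
$\mathcal L^2=\mathcal L^2(\mathcal X,\lambda)$. The loss of an estimator
$\hat f$ is $\|\hat f-f\|^2$.

Given $\varphi\in\mathcal L^2$, a confidence interval for $\ip f\varphi$
defines a slab of $\mathcal L^2$ that contains $f$. Projecting on this slab
cannot increase the loss. The method of Alquier \cite{A} starts from $0$ and
performs such projections for the functions of a family, in an order left to
the statistician. For an orthonormal family this is soft thresholding, and the
rates of \cite{A} concern this case. The method was designed for redundant
families, however. Its main examples are Gaussian kernels with several
bandwidths, which do best in two of the three simulations of \cite{A}, and
kernels centred at the observations (Support Vector Machines). Our objective
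is to find the rates of these estimators.

Let $\varphi_{\sigma,z}$ be the kernel with bandwidth $\sigma$ and centre $z$,
normalized in $\mathcal L^2$, and let $t$ be of order $\sqrt{\log N/N}$. For
every $0<\tau\leq1$ we give a schedule of $\mathcal O(N)$ projections such that,
with high probability,
\begin{equation}\label{intro}
\|\hat f-f\|^2\leq C\inf\Biggl\{\Bigl\|f-\sum_i\gamma_i\varphi_{\sigma_i,z_i}\Bigr\|^2
+t^{2-\tau}\sum_i|\gamma_i|^\tau\Biggr\}.
\end{equation}
The infimum is over all finite sums, with any $\gamma_i\in\mathbb R$,
$\sigma_i\in(0,1]$ and $z_i\in\mathcal X$.

With $\tau=1$, this is the kind of bound known for the Lasso and for relaxed
or orthogonal greedy algorithms on a general family, see Massart and Meynet
\cite{MM} and Barron, Cohen, Dahmen and DeVore \cite{BCDD}. It never gives a
rate better than $N^{-1/2}$, and for some families the Lasso really does no
better \cite{DHL,ZWJ}. The limit $\tau=0$ corresponds to an exhaustive search
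among subfamilies. Bounds of that strength are known for $\ell^1$ density
estimators under conditions on the Gram matrix, see Bunea, Tsybakov, Wegkamp
and Barbu \cite{BTWB} and Bertin, Le Pennec and Rivoirard \cite{BLR}. These
conditions fail for overlapping kernels. The bounds of Dalalyan, Hebiri and
Lederer \cite{DHL} do benefit from correlations, when the whole family is close
to a small subspace, but ours contains about $N/\log N$ almost orthogonal
functions. To our knowledge, \eqref{intro} with $\tau<1$ was not known for any
of these selection methods. The rates it implies in Besov spaces are the
classical ones of wavelet thresholding \cite{DJKP}. What is new is that they
are reached by correcting one kernel coefficient at a time.

Section \ref{em} gives a bound valid for any family and any order. Section
\ref{rc} proves \eqref{intro} and derives rates of convergence and a bound on
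the number of support vectors. Section \ref{gr} deals with two other estimators
of \cite{A}: the greedy choice of the order, and the projection on the
intersection of all the slabs.

\section{Estimation method}\label{em}

\subsection{Hypothesis}

Let $\varphi_1,\dots,\varphi_{n_s}$ be functions of norm $1$, listed in the
order in which they are used. Repetitions are allowed. To each of them is
attached a closed interval $I_n$, and we put:
$$\mathcal{CR}_n=\{g\in\mathcal L^2:\ \ip g{\varphi_n}\in I_n\}.$$

\begin{dfn}
For $w>0$, condition $\mathcal C(w)$ means that every $I_n$ contains
$\ip f{\varphi_n}$ and has length at most $w$.
\end{dfn}

The arguments of this section are deterministic. So the functions, the
intervals and the order may all depend on the data.

\subsection{The algorithm and its loss}

We use the generic algorithm of \cite{A}, in which we allow short steps to be
skipped:
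\begin{itemize}
\item we start with $g_0=0$;
\item if the distance from $g_{n-1}$ to $\mathcal{CR}_n$ exceeds $w$, we say
that step $n$ is \emph{long}, and $g_n$ is the projection of $g_{n-1}$ on
$\mathcal{CR}_n$;
\item otherwise $g_n$ is either this projection or $g_{n-1}$, as we like;
\item we take $\hat f=g_{n_s}$.
\end{itemize}
Let $n_*$ be the number of long steps. When all the other steps are skipped,
$\hat f$ is a combination of at most $n_*$ functions of the family.

We shall compare this algorithm with its version without noise, which is the
linear algorithm of Kaczmarz.

\begin{dfn}
For $h\in\mathcal L^2$ we put $u_0=h$ and:
$$a_n(h)=\ip{u_{n-1}}{\varphi_n},\qquad u_n=u_{n-1}-a_n(h)\varphi_n,
\qquad Uh=u_{n_s}.$$
\end{dfn}

Thus $h=\sum_na_n(h)\varphi_n+Uh$ and $\|h\|^2=\sum_na_n(h)^2+\|Uh\|^2$, as for
an orthonormal family (see Kwapie\'n and Mycielski \cite{KM}). The following
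theorem shows that the analogy extends to thresholding.

\begin{thm}\label{general}
Under condition $\mathcal C(w)$ we have, for any $h\in\mathcal L^2$:
$$\|\hat f-f\|\leq\sqrt{B(h)}+\|Uh\|\qquad\text{and}\qquad w^2n_*\leq4B(h),$$
where:
$$B(h)=\|f-h\|^2+5\sum_{n=1}^{n_s}\min\bigl(w^2,\,w|a_n(h)|\bigr).$$
\end{thm}

\subsection{An example: orthonormal families}

Here $a_n(h)=\ip h{\varphi_n}$. Let $h$ keep the coefficients of $f$ that
exceed $w$ in absolute value. Then $Uh=0$, and the loss is at most the squared
distance from $f$ to the span of the family, plus
$5\sum_n\min(\ip f{\varphi_n}^2,w^2)$. This is the usual bound for soft
thresholding. For a redundant family the coefficients $a_n(h)$ depend on the
order, and a good order is one that makes them sparse.

\subsection{Proof of the theorem}

\begin{proof}[Proof of theorem \ref{general}]
Let us put $e_n=f-g_n-u_n$, so that $e_0=f-h$. We fix $n$ and write:
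$$a=a_n(h),\qquad y=\ip{f-g_{n-1}}{\varphi_n},\qquad v=\ip{f-g_n}{\varphi_n}.$$
The difference $e_n-e_{n-1}$ is a multiple of $\varphi_n$, and
$\ip{u_n}{\varphi_n}=0$. Hence:
$$\Delta_n:=\|e_n\|^2-\|e_{n-1}\|^2=v^2-(y-a)^2.$$
By $\mathcal C(w)$, a projection of length $\delta$ gives $|v|=|y|-\delta$ and
$|v|\leq w$, while a skipped step gives $|v|=|y|\leq2w$. In both cases
$|v|\leq2w$ and $|v|-|y-a|\leq|a|$. So $\Delta_n\leq4\min(w^2,w|a|)$.

Now let the step be long. If $|a|\leq w/2$, then $|y-a|\geq|v|+w/2$ and
$\Delta_n\leq-w^2/4$. If $|a|>w/2$, then $w^2/4\leq\min(w^2,w|a|)$. Therefore,
at every step:
$$\Delta_n+\tfrac14w^2\,\mathbf 1\{\text{step $n$ is long}\}\leq5\min(w^2,w|a|).$$
Summing over $n$, we obtain $\|f-\hat f-Uh\|^2+w^2n_*/4\leq B(h)$.
\end{proof}

\section{Multiple kernel estimators and their rates of convergence}\label{rc}

\subsection{The kernels and their order}

We write $\widehat K(\xi)=\int K(x)e^{-2i\pi\xi\cdot x}dx$. Let $K$ be a real
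Schwartz function on $\mathbb R^d$ such that, for some $\nu>0$:
$$\widehat K(0)\neq0,\qquad \sup_\xi e^{|\xi|^\nu}|\widehat K(\xi)|<\infty .$$
The Gaussian kernel satisfies this with $\nu=1$. For $0<\sigma\leq1$ and
$z\in\mathcal X$ we put:
$$\varphi_{\sigma,z}(x)=\kappa_\sigma\,\sigma^{-d/2}\sum_{k\in\mathbb Z^d}
K\Bigl(\frac{x-z+k}{\sigma}\Bigr),$$
where $\kappa_\sigma>0$ makes the norm equal to $1$. Since
$\kappa_\sigma^{-2}=\sigma^d\sum_{\xi\in\mathbb Z^d}|\widehat K(\sigma\xi)|^2$,
this factor stays between two positive constants.

\begin{dfn}
A set $Z\subset\mathcal X$ is a $\delta$-\emph{net} if its points are at least
$\delta$ apart and every point of $\mathcal X$ is within $2\delta$ of $Z$.
\end{dfn}

The schedule depends on one parameter $R\geq2$. Let us put:
$$\sigma_j=R^{-j},\qquad\eta=R^{-\nu/(16d)},\qquad
T=\bigl\lceil\exp(R^{\nu/8})\bigr\rceil .$$
For $j=0,\dots,J$, let $Z_j$ be any $\eta\sigma_j$-net. A \emph{sweep} at level
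$j$ lists each $\varphi_{\sigma_j,z}$, $z\in Z_j$, once. We run the algorithm
with $T$ sweeps at level $0$, then $T$ sweeps at level $1$, and so on up to
level $J$. The order inside a sweep is arbitrary and may change from one sweep
to the next. For instance, we may always take the most violated constraint
among those not yet visited.

\subsection{The oracle inequality}

Let $(\psi_{l,k})$ be the periodized Meyer basis of $\mathcal L^2$ \cite{Meyer},
where $l\geq0$ is the dyadic level and the constant function is counted in
level $0$. This basis is used in the analysis only. We put
$\beta_{l,k}=\ip f{\psi_{l,k}}$ and:
$$\mathcal R_\tau(f,t)=\sum_{l,k}\min\bigl(\beta_{l,k}^2,\
t^{2-\tau}|\beta_{l,k}|^\tau\bigr).$$

\begin{thm}\label{main}
Let $0<\tau\leq1$. There is $R_0=R_0(\tau,K,d)$ such that the following holds
for $R\geq R_0$. Let $0<t\leq1$, and assume that the algorithm is run with
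$w=At$, that condition $\mathcal C(w)$ is satisfied, and that
$\sigma_J^d\leq A't^2$. Then, whatever the nets and the orders inside the
sweeps:
\begin{equation}\label{m1}
\|\hat f-f\|^2+t^2n_*\leq C\,\mathcal R_\tau(f,t).
\end{equation}
Moreover, for any finite sum $h=\sum_i\gamma_i\varphi_{\sigma'_i,z_i}$ with
$\sigma'_i\in(0,1]$ and $z_i\in\mathcal X$:
\begin{equation}\label{m2}
\mathcal R_\tau(f,t)\leq C\Bigl(\|f-h\|^2+t^{2-\tau}\sum_i|\gamma_i|^\tau\Bigr).
\end{equation}
The constant $C$ depends only on $\tau,K,d,R,A,A'$ and $c$.
\end{thm}

The proof closes the section. We make no attempt to optimize $R$, $T$ and $C$.
They do not depend on $N$, but the values given by the proof are far too large
for practical use.

\subsection{Grids and Support Vector Machines}

Let us choose $0<\varepsilon<1$, put:
\begin{equation}\label{deft}
t=\sqrt{\frac{\log(N/\varepsilon)}N},
\end{equation}
and assume that $t\leq1$. If $\sigma^d\geq t^2$, then
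$P\varphi_{\sigma,z}^2\leq c$ and $\|\varphi_{\sigma,z}\|_\infty\leq C/t$. So
Bernstein's inequality gives, with probability at least $1-2e^{-x}$:
\begin{equation}\label{bern}
|(P_N-P)\varphi_{\sigma,z}|\leq\sqrt{\frac{2cx}N}+\frac{Cx}{tN}.
\end{equation}
The right-hand side is $\mathcal O(t)$ when $x=\mathcal O(\log(N/\varepsilon))$.

\begin{exm}[Fixed centres]\label{grid}
Let $J$ be the last level with $\sigma_J^d\geq t^2$, and let the $Z_j$ be
deterministic nets. There are $\mathcal O(N)$ kernels. We take the intervals
$P_N\varphi\pm At/2$. By \eqref{bern} and a union bound, for a known constant
$A$, the hypotheses of theorem \ref{main} hold with probability at least
$1-\varepsilon$, with $A'=R^d$.
\end{exm}

\begin{exm}[Support Vector Machines]\label{svm}
Let $J$ be the last level such that $\sigma_J^d\geq t^2$ and every point of
$\mathcal X$ is within $\eta\sigma_J$ of an observation (we take $\hat f=0$ if
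there is none). For $j\leq J$, a maximal $\eta\sigma_j$-separated subset $Z_j$
of the sample is an $\eta\sigma_j$-net. As in \cite{A}, the interval of
$\varphi_{\sigma_j,X_i}$ is centred at its mean over the $N-1$ other
observations. We apply \eqref{bern} conditionally on $X_i$, and take a union
bound over all $(i,j)$ with $\sigma_j^d\geq t^2$. This gives $\mathcal C(At)$
with probability at least $1-\varepsilon$.

In this example we also assume that $f\geq c_0$, for an unknown $c_0>0$. Let us
cut $\mathcal X$ into at most $C\sigma_j^{-d}$ equal cubes of diameter at most
$\eta\sigma_j$. The probability that one of them contains no observation is at
most $C\sigma_j^{-d}\exp(-c_0N\sigma_j^d/C)$. This is less than $\varepsilon$ as
soon as $\sigma_j^d$ exceeds a large multiple of $t^2$. So, for $t$ small enough
and a suitable $A'$, the hypotheses of theorem \ref{main} hold with probability
at least $1-2\varepsilon$.
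\end{exm}

In both examples the algorithm makes $\mathcal O(N)$ steps, and \eqref{intro}
follows from \eqref{m1} and \eqref{m2}.

\subsection{Rate of convergence in Besov spaces}

For $0<p\leq\infty$, let $B_{s,p}(L)$ be the set of densities bounded by $c$
such that, for every $l$:
$$\Bigl(\sum_k|\beta_{l,k}|^p\Bigr)^{1/p}\leq L\,2^{-l(s+d/2-d/p)}.$$

\begin{cor}\label{besov}
Let $s_0>0$, $\tau=\min(1,2d/(2s_0+d))$, $R\geq R_0$ and $\varepsilon=N^{-3}$.
In examples \ref{grid} and \ref{svm}, for all $L$, all $0<p\leq\infty$ and all
$s$ with $d(1/p-1/2)_+<s<s_0$, we have uniformly over $f\in B_{s,p}(L)$ (with
$f\geq c_0$ in example \ref{svm}):
$$P^{\otimes N}\|\hat f-f\|^2=\mathcal O\Biggl(\Bigl(\frac{\log N}N\Bigr)^{\frac{2s}{2s+d}}\Biggr),
\qquad
P^{\otimes N}n_*=\mathcal O\Biggl(\Bigl(\frac N{\log N}\Bigr)^{\frac d{2s+d}}\Biggr).$$
\end{cor}

This is the minimax rate up to the $\log$ factor, with $s$, $p$ and $L$ unknown.
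The kernel may be positive, although a classical estimator with a positive
kernel gains nothing beyond $s=2$. The parameter $R$ plays the part of the
number of vanishing moments of a wavelet. As $\mathcal R_\tau$ is nondecreasing
in $\tau$, we may also let $\tau$ tend to $0$ slowly with $N$. One estimator
then covers every $s$, at the cost of an arbitrarily slowly growing factor.

The second bound shows that there are few support vectors, as was hoped in
\cite{A}. For comparison, Turner, Liu and Rigollet \cite{TLR} build minimax
weighted kernel estimators on $N^{d/(2s+d)+\delta}$ observations, for any
$\delta>0$, in a H\"older class of known regularity. The existence of short
sums of Gaussians with the required accuracy is known from Hangelbroek and Ron
\cite{HR}, who obtain them by converting a wavelet expansion.

\subsection{Rate of convergence for mixtures}

\begin{cor}\label{mix}
Assume that $K\geq0$ and that $f$ is a mixture of $q$ kernels, with any centres
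and any bandwidths in $(0,1]$. Under the hypotheses of theorem \ref{main}:
$$\|\hat f-f\|^2\leq C\,(qt^2)^{1-\tau/2}.$$
\end{cor}

So the exponent is as close as we wish to the parametric one, and the
components may overlap in any way.

\subsection{Proof of the theorem and of the corollaries}

By theorem \ref{general}, it is essentially enough to show that the Kaczmarz
coefficients of one wavelet are bounded in $\ell^\tau$. Each step leaves an
error at its own scale, which the later steps have to correct. We show that
these errors decrease by an arbitrarily large power of $R$ from one level to
the next, and that they stay localized.

We fix an integer $S>2d/\tau$ and put $M=5S$. Let $D$ be the Fourier multiplier
$|\xi|$. We call \emph{bump} of width $\sigma$ at $z$ a function $u$ such that,
for every integer $q\geq0$:
$$|u(x)|\leq C_q\,\sigma^{-d/2}\Bigl(1+\frac{|x-z|}\sigma\Bigr)^{-q},
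\qquad\|(\sigma D)^qu\|\leq C_q.$$
The $\varphi_{\sigma,z}$ are bumps, with uniform constants. So are the
$\psi_{l,k}$, with width $2^{-l}$ and centres $x_{l,k}$ on the grid of mesh
$2^{-l}$, each centre being used at most $2^d$ times. Except for the constant,
$\psi_{l,k}$ has its spectrum in $2^l/C\leq|\xi|\leq C2^l$. Two bumps of widths
$\sigma'\leq\sigma$ satisfy:
\begin{equation}\label{bb}
|\ip u{u'}|\leq C_q\Bigl(\frac{\sigma'}\sigma\Bigr)^{d/2}
\Bigl(1+\frac{|z-z'|}\sigma\Bigr)^{-q}.
\end{equation}
If $Z$ is $\delta$-separated, $\ell\geq\delta$ and $q>d$, a comparison of
volumes gives:
\begin{equation}\label{count}
\sum_{z\in Z}\Bigl(1+\frac{|z-x|}\ell\Bigr)^{-q}\leq C_q(\ell/\delta)^d.
\end{equation}

Let us first consider a single level $j$, with $\sigma=\sigma_j$, $Z=Z_j$ and
$\varphi_z=\varphi_{\sigma,z}$. We define $\Phi:\ell^2(Z)\to\mathcal L^2$ by
$\Phi\gamma=\sum_z\gamma_z\varphi_z$, and put $G=\Phi^*\Phi$. By \eqref{bb} and
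\eqref{count}, the sum of the absolute values in a row of $G$ is at most:
$$\Gamma:=C\eta^{-d}=CR^{\nu/16}.$$
For a given sweep, let $H_{z,z'}=G_{z,z'}$ if $z'=z$ or $z'$ comes before $z$,
and $H_{z,z'}=0$ otherwise. If the Kaczmarz remainder is $u$ before the sweep,
then the vector $a$ of the coefficients of the sweep and the new remainder $Qu$
satisfy:
\begin{equation}\label{sweep}
Ha=\Phi^*u,\qquad Qu=u-\Phi a,\qquad\|Qu\|^2=\|u\|^2-\|a\|^2.
\end{equation}
By Schur's test, $\|\Phi\|^2\leq\Gamma$ and $\|H\|\leq\Gamma$. As
$H+H^*=\Id+G\geq\Id$, we also have $\|H^{-1}\|\leq2$. Let $V_j$ be the product
of the operators $Q$ of the $T$ sweeps. It is a contraction, and
$U=V_J\cdots V_0$.

In the next two lemmas and their proofs, the constants do not depend on $R$,
$j$, the nets or the orders. The first lemma adapts an argument used by DeVore
and Temlyakov \cite{DT} for the pure greedy algorithm.

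\begin{lemma}\label{l1}
For $R$ large enough, $\|V_j\Phi\|\leq R^{-M}$.
\end{lemma}

\begin{proof}
Let us start from $\Phi\gamma$ with $\|\gamma\|=1$. Let $E_p$ be the squared norm
of the remainder after $p$ sweeps, and $\alpha_p$ the norm of the coefficient
vector of the next sweep. This remainder is $\Phi\gamma^{(p)}$ with
$\|\gamma^{(p)}\|\leq F_p:=1+\alpha_0+\dots+\alpha_{p-1}$. By \eqref{sweep},
$E_p=\ip{\gamma^{(p)}}{\Phi^*\Phi\gamma^{(p)}}\leq\Gamma F_p\alpha_p$. So:
$$E_{p+1}=E_p-\alpha_p^2\leq E_p\exp\Bigl(-\frac{\alpha_p}{\Gamma F_p}\Bigr),
\qquad F_{p+1}\leq F_p\exp\Bigl(\frac{\alpha_p}{F_p}\Bigr),$$
and therefore $E_p^\Gamma F_p\leq E_0^\Gamma\leq\Gamma^\Gamma$.

Assume that $E_T>R^{-2M}$. Then, for all $p<T$, we have
$F_p\leq(\Gamma R^{2M})^\Gamma$ and $\alpha_p\geq(\Gamma R^{2M})^{-\Gamma-1}$.
Since $\sum_p\alpha_p^2\leq\Gamma$, we obtain $\log T\leq CR^{\nu/16}\log R$.
For large $R$ this contradicts the definition of $T$.
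\end{proof}

We now measure the remainder in a Sobolev norm that depends on the level:
$$\|u\|_{(j)}=\|u\|+R^{M/2}\|(\sigma_jD)^Mu\|.$$
Norms of this type were used by Wendland \cite{W} for the multilevel
interpolation of Floater and Iske \cite{FI}, where a linear system is solved at
each level.

\begin{lemma}\label{l2}
There is $R_0$ such that, for $R\geq R_0$ and any $u$:
$$\|V_ju\|_{(j+1)}\leq R^{-S}\|u\|_{(j)},\qquad\|u-V_ju\|_{(j+1)}\leq C\|u\|.$$
\end{lemma}

\begin{proof}
\emph{Step 1: approximation of $u$ by the kernels.} Let us choose $\xi_0>0$ such
that $|\widehat K|\geq|\widehat K(0)|/2$ on the ball of radius $\xi_0$. Let $u'$
be the part of $u$ with frequencies $|\sigma\xi|\leq\xi_0$. Then
$\|u-u'\|\leq CR^{-M/2}\|u\|_{(j)}$. Dividing the Fourier coefficients of $u'$ by
$\kappa_\sigma\widehat K(\sigma\xi)$, we can write:
$$u'=\sigma^{-d/2}\int v(y)\varphi_{\sigma,y}\,dy,\qquad\|v\|\leq C\|u\|.$$

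Let $M'=\lceil16dM/\nu\rceil$, so that $\eta^{M'}\leq R^{-M}$. Let us fix points
$y_1,\dots,y_r$ of $\mathbb R^d$ that are unisolvent for the polynomials of
degree less than $M'$. There is $e>0$ such that they remain unisolvent, with
bounded Lagrange coefficients at $0$, when each is moved by at most $e$. For
$y\in[0,1)^d$, let $z_i(y)$ be a point of $Z+\mathbb Z^d$ nearest to
$y+(2\eta\sigma/e)y_i$, chosen measurably. We have $|z_i(y)-y|\leq C\eta\sigma$,
and there are weights $|b_i(y)|\leq C$ such that
$\pi(y)=\sum_ib_i(y)\pi(z_i(y))$ for all these polynomials $\pi$. Taylor's
formula, applied with respect to the centre, gives:
$$\Bigl|\varphi_{\sigma,y}(x)-\sum_ib_i(y)\varphi_{z_i(y)}(x)\Bigr|
\leq C\eta^{M'}\sigma^{-d/2}\Bigl(1+\frac{|x-y|}\sigma\Bigr)^{-d-1}.$$
Let $\gamma_z=\sigma^{-d/2}\int v(y)\sum_ib_i(y)\mathbf 1\{z_i(y)\equiv z\}\,dy$.
By Young's inequality, $\|u'-\Phi\gamma\|\leq CR^{-M}\|u\|$. Moreover
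$\gamma_z^2\leq C\int_{|y-z|\leq C\eta\sigma}v^2$, and these balls have bounded
overlap, so $\|\gamma\|\leq C\|u\|$. With lemma \ref{l1} we obtain:
\begin{equation}\label{low}
\|V_ju\|\leq\|u-\Phi\gamma\|+\|V_j\Phi\gamma\|\leq CR^{-M/2}\|u\|_{(j)}.
\end{equation}

\emph{Step 2: regularity of what is removed.} We have $u-V_ju=\Phi\theta$, where
$\theta$ is the sum of the $T$ coefficient vectors. By \eqref{sweep},
$\|\theta\|^2\leq T\|u\|^2$. The Fourier coefficients of $\Phi\theta$ are
$\kappa_\sigma\sigma^{d/2}\widehat K(\sigma\xi)\hat\theta(\xi)$, with
$\hat\theta(\xi)=\sum_z\theta_ze^{-2i\pi\xi\cdot z}$. For $\zeta\in\mathbb Z^d$,
the bound $\|\Phi\|^2\leq\Gamma$, applied to the vector
$(\theta_ze^{-2i\pi\zeta\cdot z})_z$, gives:
$$\sigma^d\sum_{|\sigma(\xi-\zeta)|\leq\xi_0}|\hat\theta(\xi)|^2
\leq C\Gamma\|\theta\|^2.$$
These balls cover $\mathbb Z^d$ when $\zeta$ runs through a maximal
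$(\xi_0/\sigma)$-separated subset of $\mathbb Z^d$. For $|y|>R^{1/4}$ we have
$|y|^{2M}|\widehat K(y)|^2\leq C\exp(-R^{\nu/4})(1+|y|)^{-d-1}$. Summing over the
balls, the frequencies $|\sigma\xi|>R^{1/4}$ contribute at most:
$$C\,\Gamma\,T\exp(-R^{\nu/4})\|u\|^2\leq C\|u\|^2$$
to $\|(\sigma D)^M\Phi\theta\|^2$. For the other frequencies we use
$\|\Phi\theta\|\leq2\|u\|$. So:
\begin{equation}\label{high}
\|(\sigma D)^M(u-V_ju)\|\leq CR^{M/4}\|u\|.
\end{equation}

\emph{Step 3.} Note that $\|.\|_{(j+1)}=\|.\|+R^{-M/2}\|(\sigma D)^M.\|$. So
\eqref{high} gives the second inequality of the lemma. Together with
\eqref{low}, it gives:
$$\|V_ju\|_{(j+1)}\leq\bigl(CR^{-M/2}+R^{-M}+CR^{-M/4}\bigr)\|u\|_{(j)}.$$
For large $R$ the factor is at most $R^{-M/5}=R^{-S}$.
\end{proof}

From now on $R\geq R_0$ is fixed and the constants may depend on it. Let
$a^{[j]}(u)$ be the sequence of coefficients obtained when the Kaczmarz
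algorithm is started from $u$ at the beginning of level $j$, completed by zeros
on the earlier levels. It is linear in $u$, and $a=a^{[0]}$. We write
$|a|_\tau^\tau=\sum_n|a_n|^\tau$, which is subadditive as $\tau\leq1$.

\begin{lemma}\label{l3}
Assume that $2^{-l}\geq\sigma_J$. Then $|a(\psi_{l,k})|_\tau^\tau\leq C$ for every
$k$. Moreover, any combination $g$ of the wavelets of level $l$ satisfies
$\|Ug\|\leq C(2^l\sigma_J)^S\|g\|$.
\end{lemma}

\begin{proof}
\emph{Step 1: localization.} We conjugate by a slowly varying weight, a standard
device for matrices concentrated near their diagonal (compare Jaffard
\cite{J}). Let $\mu(x)=(1+|x-x_0|/\ell)^S$, acting by multiplication on
functions and on vectors indexed by a net. For $\sigma\leq\ell$:
$$\Bigl|\frac{\mu(x)}{\mu(y)}-1\Bigr|\leq\Bigl(1+\frac{|x-y|}\ell\Bigr)^S-1
\leq S\,\frac\sigma\ell\Bigl(1+\frac{|x-y|}\sigma\Bigr)^S.$$
So, by Schur's test, $\|\mu Y\mu^{-1}-Y\|\leq C\sigma/\ell$ when $Y$ is one of the
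operators $\Phi$, $\Phi^*$, $G$, $H$ of a sweep with bandwidth $\sigma$. As
$\|H^{-1}\|\leq2$, the same bound holds for $Y=H^{-1}$ if $\ell\geq C_1\sigma$,
with $C_1\geq1$ large enough. Since $Q=\Id-\Phi H^{-1}\Phi^*$ is a contraction,
we then have:
\begin{equation}\label{loc}
\|\mu Q\mu^{-1}\|\leq1+C\sigma/\ell.
\end{equation}

Let $\mu_j$ be the weight with $\ell=C_1\sigma_j$, and let $a$ be a vector
indexed by $Z_i$, $i\geq j$. H\"older's inequality and \eqref{count}, with
$q=S\tau/(2-\tau)>d$, give:
\begin{equation}\label{holder}
|a|_\tau^\tau\leq\Bigl(\sum_za_z^2\mu_j(z)\Bigr)^{\frac\tau2}
\Bigl(\sum_z\mu_j(z)^{-\frac\tau{2-\tau}}\Bigr)^{1-\frac\tau2}
\leq C\bigl(\|a\|\,\|\mu_ja\|\bigr)^{\frac\tau2}R^{d(i-j)}.
\end{equation}

\emph{Step 2: a bump at the current scale.} Let $u$ be a bump at $x_0$, with
width in $[\sigma_j,R\sigma_j]$. Then $\|u\|_{(j)}\leq C$ and $\|\mu_ju\|\leq C$.
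Let us start the algorithm from $u$ at level $j$. By \eqref{loc}, after any
number of sweeps, the weighted norm of the remainder has been multiplied by at
most $\prod_{i\geq j}(1+CR^{j-i})^T\leq C$. So the coefficient vector $a$ of any
sweep at a level $i\geq j$ satisfies $\|\mu_ja\|\leq C$. By lemma \ref{l2} it
also satisfies $\|a\|\leq CR^{-S(i-j)}$. With \eqref{holder} and $S\tau/2>d$ we
obtain:
\begin{equation}\label{future}
|a^{[j]}(u)|_\tau^\tau\leq CT\sum_{i\geq j}R^{(d-S\tau/2)(i-j)}\leq C.
\end{equation}

\emph{Step 3: the coarser levels.} Let $\psi=\psi_{l,k}$, let $x_0=x_{l,k}$, and
let $j\leq J$ be the first level with $\sigma_j\leq2^{-l}$. For $i<j$, let $b^i$
be the part of $a^{[i]}(\psi)$ that belongs to level $i$. Then
$V_i\psi=\psi-\sum_nb^i_n\varphi_n$ and $a^{[i]}(\psi)=b^i+a^{[i+1]}(V_i\psi)$.
By linearity:
\begin{equation}\label{tel}
a(\psi)=a^{[j]}(\psi)+\sum_{i<j}\Bigl(b^i-\sum_nb^i_n\,a^{[i+1]}(\varphi_n)\Bigr).
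\end{equation}
At level $i$, \eqref{bb} gives $\|\mu_i\Phi^*\psi\|\leq C(2^l\sigma_i)^{-d/2}$.
During a sweep, the vector $y=\Phi^*u$ produces the coefficients $H^{-1}y$ and
is replaced by $y-GH^{-1}y$. Both maps are bounded in the weighted norm by step
1, and there are $T$ sweeps. So \eqref{holder} gives
$|b^i|_\tau^\tau\leq C(2^l\sigma_i)^{-d\tau/2}$, whose sum over $i<j$ is bounded.
We apply \eqref{future} to $\psi$ and to each $\varphi_n$ in \eqref{tel}, and
the first assertion follows.

For the second one, the same telescoping gives:
$$Ug=V_J\cdots V_jg-\sum_{i<j}V_J\cdots V_{i+1}(g-V_ig).$$
We have $\|g\|_{(j)}\leq C\|g\|$ because of the spectrum of $g$. So, by lemma
\ref{l2}, $\|Ug\|\leq CR^{-S(J-j)}\|g\|\leq C(2^l\sigma_J)^S\|g\|$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Let us put:
$$\Lambda=\{(l,k):|\beta_{l,k}|>t,\ 2^{-l}\geq\sigma_J\},\qquad
h=\sum_\Lambda\beta_{l,k}\psi_{l,k},$$
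and write $\mathcal R=\mathcal R_\tau(f,t)$. As $f\leq c$, we have
$|\beta_{l,k}|\leq C2^{-ld/2}$. So $|\beta_{l,k}|\leq Ct$ outside $\Lambda$, and
$\|f-h\|^2\leq C\mathcal R$. By lemma \ref{l3}:
$$\sum_n\min(w^2,w|a_n(h)|)\leq w^{2-\tau}|a(h)|_\tau^\tau
\leq Ct^{2-\tau}\sum_\Lambda|\beta_{l,k}|^\tau\leq C\mathcal R.$$
The part of $h$ at level $l$ has norm at most
$C|\Lambda|^{1/2}2^{-ld/2}\leq Ct|\Lambda|^{1/2}(2^l\sigma_J)^{-d/2}$. So, by
lemma \ref{l3} again:
$$\|Uh\|\leq Ct|\Lambda|^{1/2}\sum_{l:\,2^l\sigma_J\leq1}(2^l\sigma_J)^{S-d/2}
\leq Ct|\Lambda|^{1/2}\leq C\sqrt{\mathcal R}.$$
Theorem \ref{general} now gives \eqref{m1}.

For \eqref{m2}, we first check that
$\sum_{l,k}|\ip{\varphi_{\sigma,z}}{\psi_{l,k}}|^\tau\leq C$. By \eqref{bb} and
\eqref{count}, a level with $2^l\sigma\leq1$ contributes at most
$C(2^l\sigma)^{d\tau/2}$. If $2^l\sigma>1$, a coefficient is bounded by
$C(1+|z-x_{l,k}|/\sigma)^{-S}$, and also by
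$\|D^S\varphi_{\sigma,z}\|\,\|D^{-S}\psi_{l,k}\|\leq C(2^l\sigma)^{-S}$. Taking the
geometric mean, such a level contributes at most $C(2^l\sigma)^{d-S\tau/2}$.
Both series are bounded.

Finally, $\rho(x)=\min(x^2,t^{2-\tau}|x|^\tau)$ increases with $|x|$ and
satisfies $\rho(2x)\leq4\rho(x)$. So $\rho(x+y)\leq4x^2+4t^{2-\tau}|y|^\tau$. We
take for $x$ and $y$ the wavelet coefficients of $f-h$ and of $h$, where $h$ is
now the sum of kernels, and we sum over $(l,k)$.
\end{proof}

\begin{proof}[Proof of corollary \ref{besov}]
By H\"older's inequality we may assume that $p\leq2$. Let $\tau_s=2d/(2s+d)$, so
that $\tau<\tau_s<p$. The number of coefficients larger than $y$ in absolute
value is at most:
$$C\sum_l2^{ld}\min\bigl(1,\,y^{-p}2^{-lp(s+d/2)}\bigr)\leq Cy^{-\tau_s}.$$
Summing over dyadic ranges of $y$, we get
$\mathcal R_\tau(f,t)\leq Ct^{2-\tau_s}=Ct^{4s/(2s+d)}$. This gives both bounds on
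the event where theorem \ref{main} applies.

The other event has probability at most $2N^{-3}$. There are at most $CN$ steps,
and each projection puts one coordinate in an interval contained in
$[-C\sqrt N,C\sqrt N]$. So we always have $\|\hat f\|^2\leq CN^2$ and
$n_*\leq CN$, and this event contributes $\mathcal O(1/N)$.
\end{proof}

\begin{proof}[Proof of corollary \ref{mix}]
We have $f=\sum_{i\leq q}\gamma_i\varphi_{\sigma'_i,z_i}$, where all the terms are
nonnegative. So $\sum_i\gamma_i^2\leq\|f\|^2\leq c$, and
$\sum_i\gamma_i^\tau\leq c^{\tau/2}q^{1-\tau/2}$. We take $h=f$ in \eqref{m2}.
\end{proof}

\section{The greedy order and the intersection of the confidence regions}\label{gr}

Two estimators of \cite{A} follow no schedule. The first one always projects on
the most distant slab, among all bandwidths: it is a thresholded matching
pursuit. The second one is the projection of $0$ on the intersection of the
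slabs, whose dual form is a Lasso. We show that both of them go beyond the
rate $N^{-1/2}$ for suitable kernels. The reason is different: the family of
all Gaussians is stable under Gaussian smoothing.

\subsection{A family stable under smoothing}

Let $b\geq1$ be an integer and $\alpha=d/(4b)$. Let $W_u$ be the Fourier
multiplier $\exp(-u|\xi|^{2b})$, and $k_{u,z}$ its kernel centred at $z$, so that
$\ip g{k_{u,z}}=W_ug(z)$. The case $b=1$ is the Gaussian kernel, and in general
the kernel has order $2b$. Note that $W_vk_{u,z}=k_{u+v,z}$, that
$k_{\infty,z}=1$, and that $\|k_{u,z}\|$ is of order $u^{-\alpha}$ for $u\leq1$.

With $t$ given by \eqref{deft} and $u_0=t^{1/\alpha}$, we consider the regions:
$$\mathcal{CR}_{u,z}=\bigl\{g:\ |\ip g{k_{u,z}}-P_Nk_{u,z}|\leq Atu^{-\alpha}\bigr\},
\qquad u_0\leq u\leq\infty,\quad z\in\mathcal X.$$
Let $\hat f^{\rm gr}$ be obtained from $0$ by projecting on a most distant region,
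until all the regions are within distance $t$. The maximum is reached by
compactness. Let $\hat f^\cap$ be the projection of $0$ on the intersection of the
regions.

\begin{thm}\label{greedy}
Let $A\geq A_0(b,c,d)$. With probability at least $1-\varepsilon$, both estimators
are well defined and the following holds.
\begin{enumerate}
\item For every $v\in[2u_0,1]$:
$$\|\hat f^{\rm gr}-f\|^2\leq\ip f{f-W_vf}+Ct^2v^{-2\alpha}.$$
In particular, if $\|D^sf\|\leq L$ with $0<s\leq b$, the loss is at most
$Ct^{4s/(2s+d)}$.
\item If $f\in B_{s,p}(L)$ with $p\geq1$ and $d(1/p-1/2)_+<s<2b+d/2$, then:
$$\|\hat f^\cap-f\|^2\leq Ct^{4s/(2s+d)}.$$
\end{enumerate}
The constants depend only on $A,b,c,d$ and on the class of $f$.
\end{thm}

For Gaussian kernels in dimension $1$, and up to $\log$ factors, the greedy order
thus reaches the rate $N^{-2/3}$, and the Lasso reaches $N^{-\rho}$ for every
$\rho<5/6$. We do not know whether these ranges of $s$ can be enlarged. Without
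noise, fast rates for the pure greedy algorithm were obtained for ridge
functions by Maiorov, Oskolkov and Temlyakov \cite{MOT}, who compare it with
polynomial approximation. For the Lasso, we use a classical link between
convex sets that are invariant under a semigroup and projections, see Ouhabaz
\cite{O}.

\subsection{Proof of the theorem}

\begin{proof}[Proof of theorem \ref{greedy}]
\emph{Nested intervals.} Let $q_{u,z}=u^{\alpha+1}\partial_uk_{u,z}$. For
$u\geq u_0$, its Fourier series shows that $\|q_{u,z}\|\leq C$ and
$\|q_{u,z}\|_\infty\leq C/t$. It also shows that $\|q_{u,z}\|_\infty\leq Ct$ for
$u\geq N$, and that $(u,z)\mapsto q_{u,z}$ is $CN^C$-Lipschitz for the supremum
norm on $[u_0,N]\times\mathcal X$. We apply Bernstein's inequality, as in
\eqref{bern}, on a grid of polynomial size. For $A$ large enough, with
probability at least $1-\varepsilon$, we have $|(P_N-P)q_{u,z}|\leq\alpha At$ for
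all $u\geq u_0$ and all $z$. By integration, for $u\leq u'\leq\infty$:
$$|(P_N-P)(k_{u,z}-k_{u',z})|\leq At\bigl(u^{-\alpha}-(u')^{-\alpha}\bigr).$$
We work on this event. Let us write
$\mathcal{CR}_{u,z}=\{g:\ip{f-g}{k_{u,z}}\in I_{u,z}\}$. The last inequality means
that the intervals $I_{u,z}$ decrease as $u$ increases, down to
$I_{\infty,z}=\{0\}$. In particular $f$ is in every region. So the intersection
is not empty, and the greedy algorithm stops, because each step reduces the
loss by at least $t^2$. Both losses are at most $\|f\|^2\leq c$, so we may assume
that $t$ is small when we prove the rates.

Let us fix $v\in[2u_0,1]$ and put $Y=\Id-W_v$. For both estimators, $r=f-\hat f$
satisfies $\|W_ur\|_\infty\leq Ctu^{-\alpha}$ for $u_0\leq u\leq1$. Hence:
\begin{equation}\label{split}
\|r\|^2=\ip r{Yr}+\|W_{v/2}r\|^2\leq\ip r{Yr}+Ct^2v^{-2\alpha}.
\end{equation}

\emph{The greedy order.} We show that no step increases $\ip r{Yr}$, where $r$ is
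the current error. Let the step be of length $\delta$, along $k=k_{u,z}$, and let
$\varphi=k/\|k\|$. By symmetry we may assume that
$\ip rk=\max I_{u,z}+\delta\|k\|$. The region $\mathcal{CR}_{u+v,z}$ is within
distance $\delta$, so:
$$\ip r{W_vk}\leq\max I_{u+v,z}+\delta\|W_vk\|\leq\max I_{u,z}+\delta\|W_vk\|.$$
With $m=\|W_v\varphi\|$, subtraction gives $\ip r{Y\varphi}\geq\delta(1-m)$. Since
$0\leq W_v\leq\Id$, we also have $\ip\varphi{Y\varphi}\leq1-m^2$. The new error is
$r-\delta\varphi$, so the change of $\ip r{Yr}$ is at most:
$$-2\delta^2(1-m)+\delta^2(1-m^2)=-\delta^2(1-m)^2\leq0.$$
The initial error is $f$, and \eqref{split} gives the first inequality. For
$s\leq b$ we have $\ip f{Yf}\leq v^{s/b}\|D^sf\|^2$, and we choose
$v=t^{4b/(2s+d)}$.

\emph{The intersection.} Let $r=f-\hat f^\cap$. As the intervals are nested,
$f-W_vr$ belongs to the intersection too. The characterization of the
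projection gives $\ip{\hat f^\cap}{Yr}\geq0$, that is:
\begin{equation}\label{vi}
\ip r{Yr}\leq\ip r{Yf}.
\end{equation}
Let us take a nonconstant wavelet with $u=2^{-2bl}\geq u_0$. We have
$Y\psi_{l,k}=W_u\chi$, where $\chi$ is built like $\psi_{l,k}$, after multiplying
the Fourier transform of the mother wavelet by
$e^{|\xi|^{2b}}(1-e^{-(v/u)|\xi|^{2b}})$. On the support of this transform, which
is compact and avoids $0$, this factor and its derivatives are
$\mathcal O(\min(1,v/u))$. So $\int|\chi|\leq Cu^\alpha\min(1,v/u)$, and:
$$|\ip r{Y\psi_{l,k}}|\leq Ct\min(1,v2^{2bl}).$$
This also holds for the constant function, on which $Y$ vanishes.

Let $\Lambda=\{(l,k):|\beta_{l,k}|>t,\ 2^{-ld}\geq t^2\}$ and
$h=\sum_\Lambda\beta_{l,k}\psi_{l,k}$. As in section \ref{rc},
$\|f-h\|^2\leq Ct^{4s/(2s+d)}$. From \eqref{split} and \eqref{vi}:
$$\|r\|^2\leq Ct^2v^{-2\alpha}+\|r\|\,\|f-h\|
+Ct\sum_\Lambda|\beta_{l,k}|\min(1,v2^{2bl}).$$
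We may assume that $1\leq p\leq2$. Let us define $l_0$ by $2^{-l_0(s+d/2)}=t$ and
take $v=2^{-2bl_0}$. The first term is then $Ct^22^{l_0d}=Ct^{4s/(2s+d)}$. In the
last term, a level $l\leq l_0$ contributes at most
$Ct\,2^{2b(l-l_0)}2^{-l(s-d/2)}$. A level $l>l_0$ contributes at most
$Ct^{2-p}2^{-lp(s+d/2-d/p)}$, because $|\beta_{l,k}|>t$ on $\Lambda$. Since
$d/p-d/2<s<2b+d/2$, both geometric series are bounded by $Ct^22^{l_0d}$, which
ends the proof.
\end{proof}

\end{document}
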